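# Noiseless GP-UCB Is Nearly Bayes-Optimal for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact evaluations, Bayesian optimisation (BO) can reach exponentially small regret. The known bounds of this kind, such as $N^{-c\sqrt N}$ after $N$ evaluations, concern special algorithms and special priors. We compare the standard GP-UCB algorithm directly with the Bayes-optimal policy, for an arbitrary centred Gaussian prior. Let $N^{\rm opt}(\varepsilon)$ be the least expected number of adaptive linear measurements that gives expected regret $\varepsilon$. For every Hölder kernel on $[0,1]^D$, GP-UCB reaches expected regret $\varepsilon$ with
$$\mathcal O\big(N^{\rm opt}(\varepsilon^{C})\log\log(1/\varepsilon)+\log(1/\varepsilon)\big)$$
function values on average. Thus, if any policy converges at rate $\exp(-cN^\gamma)$ with $\gamma\le1$, GP-UCB attains the same exponent in its average number of evaluations. The doubly logarithmic factor is nearly tight, and expected improvement has no such guarantee. As an application, for product Matérn kernels with smoothness $\nu<2$, the optimal exponent is $2\nu/(2\nu+1)$ in every dimension.

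## 1 Introduction

Let $f$ be an expensive function on a compact set $\mathcal X$, drawn from a known Gaussian process (GP) and observed without noise. An algorithm evaluates $f$ at points $x_1,x_2,\dots$ and is judged by its *simple regret*
$$r_N=f^*-\max_{i\le N}f(x_i),\qquad f^*=\max_{\mathcal X}f .$$
The policy with the least expected regret is given by dynamic programming (Mockus, 1975). It is far too costly to compute, so BO relies on simple rules such as GP-UCB (Srinivas et al., 2010) and expected improvement (EI; Jones et al., 1998).

Several algorithms have been designed to converge exponentially fast. For smooth functions with a quadratic peak, de Freitas et al. (2012) obtained regret $\exp(-cN/\log^{D/4}N)$ by sampling ever finer lattices. Tree-based optimistic methods avoid the lattices (Munos, 2011; Wang et al., 2014; Kawaguchi et al., 2015). Among them, the BOO algorithm of Tran-The et al. (2021) has the bound $N^{-c\sqrt N}$ for Matérn priors with $\nu>4+D/2$.

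None of these results says how fast the best policy converges, and each depends on the shape of $f$ near its maximum. Vazquez and Bect (2011) singled out the average behaviour of adaptive optimisation algorithms as an open problem. We ask the following question: *is there one simple algorithm that converges essentially as fast as the Bayes-optimal policy, whatever the kernel?*

We show that GP-UCB is such an algorithm for stretched-exponential and exponential rates. Our contributions are the following.

- **Near-optimality for every kernel** (Theorem 2, Corollary 1). The cost of GP-UCB exceeds the optimal cost by at most a $\log\log$ factor and an additive logarithm, when the competitor must reach a fixed power of the accuracy. The competitor may also measure derivatives and integrals.
- **A description of the optimal cost.** It is determined, to the same precision, by a linear dimension attached to the sample path. The main tool is a bound on the entropy of the gap function of any centred Gaussian vector (Theorem 1).
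- **Explicit rates.** For product Matérn kernels with $\nu<2$ we find the optimal exponent, which does not depend on $D$ (Theorem 3). Under the assumptions of BOO, GP-UCB has regret $e^{-cN}$ (Corollary 2).
- **Limits.** The $\log\log$ factor is nearly necessary for GP-UCB, and EI can be superpolynomially worse than optimal (Propositions 1 and 2).

## 2 Related Works

In the non-Bayesian view, $f$ is a fixed element of a reproducing kernel Hilbert space (RKHS), and worst-case simple regret for Matérn kernels is polynomial (Bull, 2011). Noiseless GP-UCB is nearly minimax optimal in that setting (Iwazaki, 2025), and Liu (2026) removed a remaining logarithm at the critical smoothness. These results do not compare an algorithm with the best policy for a given prior.

In the Bayesian view, polynomial rates are known for space-filling designs (Grünewälder et al., 2010) and for EI (Wang et al., 2025). For Brownian motion, Calvin (2007) gave a lower bound, Calvin et al. (2017) obtained every polynomial rate, and Grill et al. (2018) showed that $\mathcal O(\log^2(1/\varepsilon))$ evaluations suffice on average. We know of no earlier comparison with the Bayes-optimal policy that holds for general kernels and preserves exponential rates.

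We borrow two ideas. Comparing an optimiser with the smallest certificate of optimality is classical in Lipschitz optimisation (Hansen et al., 1991; Bachoc et al., 2021). Comparing a greedy selection with the best subspace through a determinant comes from reduced basis methods (Binev et al., 2011; DeVore et al., 2013).

## 3 Preliminaries

**Bayesian Optimisation.** Let $f\sim\mathcal{GP}(0,k)$, let $\mathcal H$ be the RKHS of $k$, and put $k_x=k(x,\cdot)$. The posterior mean and standard deviation after $n$ evaluations are $\mu_n$ and $\sigma_n$. We write $\bar\Phi$ for the standard normal upper tail. The letters $c,C$ denote positive constants that may change from line to line. They are universal up to and including Theorem 2.

We use Dudley's entropy bound, Borell's concentration inequality and the Cameron–Martin theorem in their standard forms (Bogachev, 1998). We also use that marginals of log-concave functions are log-concave (Prékopa, 1973).

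**Competing Policies.** A *measurement* is the value at $f$ of a continuous linear functional on a separable Banach space that carries $f$. Examples are function values, integrals and, for smooth paths, partial derivatives. A *policy* chooses measurements adaptively, possibly at random, decides when to stop, and outputs $\hat x\in\mathcal X$. We define
$$N^{\rm opt}(\delta)=\inf\big\{\mathbb E[\text{number of measurements}]:\ \mathbb E[f^*-f(\hat x)]\le\delta\big\}.$$
The posterior after adaptive measurements is the Gaussian law that the same measurements would give if they were fixed in advance (Traub et al., 1988). Its standard deviation at $x$ is $\operatorname{dist}(k_x,V)$, where $V\subset\mathcal H$ is spanned by the representers of the measurements.

## 4 The GP-UCB Algorithm

### 4.1 Motivation

A policy with very small expected regret must end with a posterior that rules out every bad point. Its measurements therefore span a subspace that approximates each $k_x$ to within a small fraction of the gap $f^*-f(x)$.

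GP-UCB only evaluates points whose uncertainty exceeds such a fraction. Each evaluation thus reveals a fixed amount of information about the competitor's subspace, although GP-UCB never sees that subspace.

A subspace of dimension $n$ can hold $n\log(1/\varepsilon)$ bits at precision $\varepsilon$. Losing this logarithm would turn the rate $e^{-\sqrt N}$ into $e^{-N^{1/3}}$. We avoid the loss by showing that the whole gap function can be described, up to a polylogarithmic factor, with $\mathcal O(\log(1/\varepsilon))$ bits in total.

### 4.2 The algorithm

We use GP-UCB on a finite candidate set, with a constant exploration parameter and a stopping rule.

**Algorithm 1.** *Input:* a finite set $G\subset\mathcal X$, an accuracy $\varepsilon$ and a parameter $L$. Put $\beta=16L$. For $n=0,1,2,\dots$:

1. Select $x_{n+1}\in\operatorname{argmax}_{x\in G}\ \mu_n(x)+\beta^{1/2}\sigma_n(x)$.
2. Evaluate $f(x_{n+1})$.
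3. If $2\beta^{1/2}\sigma_n(x_{n+1})\le\varepsilon$, put $T=n+1$ and return the best evaluated point.

Selecting a point twice triggers the stopping rule, so $T\le|G|+1$.

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 1.** The process $f$ is centred and Gaussian, has continuous paths on the compact metric space $\mathcal X$, and satisfies $k(x,x)\le1$.

**Assumption 2.** The inputs satisfy $L\ge3$, $|G|\le e^L$, $e^{-L}\le\varepsilon\le1$ and
$$\mathbb E\big(f^*-\max_Gf-\varepsilon\big)_+\le e^{-4L}.$$

The last condition is automatic when $\mathcal X=G$ is finite. For Hölder kernels, a grid satisfies it with $L=\mathcal O(\log(1/\varepsilon))$. By Markov's inequality it implies
$$P\big(f^*>\max_Gf+2\varepsilon\big)\le e^{-3L}.\tag{1}$$
We assume nothing about stationarity or about the shape of the peak.

### 5.2 Comparison with the optimal policy

Section 5.2.1 gives a lower bound for all policies. Section 5.2.2 bounds the entropy of the gap function, and Section 5.2.3 combines the two. Proofs not given here are in the Supplementary Material.

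#### 5.2.1 The certificate dimension

For $x\in G$, let $\Delta(x)=\max_Gf-f(x)$.

**Definition 1.** The *certificate dimension* $d^\star=d^\star(f)$ is the least dimension of a subspace $V\subset\mathcal H$ such that
$$\operatorname{dist}(k_x,V)\le\frac{\Delta(x)+\varepsilon}{50\sqrt L}\qquad\text{for all }x\in G .$$

The subspace may be chosen with full knowledge of $f$. Clearly $d^\star\le|G|$.

**Lemma 1.** There is a universal constant $C_0$ with the following property. If a policy has expected regret at most $e^{-C_0L}$, its number of measurements $n$ satisfies
$$P(d^\star>n+1)\le3e^{-3L}.$$
In particular, $\mathbb Ed^\star\le N^{\rm opt}(e^{-C_0L})+2$.

#### 5.2.2 The entropy of the gap function

The event that a given point is the maximiser is a convex cone. The next lemma says that a Gaussian point of a cone is seldom close to its boundary, in any dimension.

**Lemma 2.** Let $\xi$ be a standard Gaussian vector and $A$ a closed convex cone with $P(\xi\in A)\ge e^{-H}$. Put $a=\mathbb E[\xi\mid\xi\in A]$. For $0<\theta\le1$,
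$$P(\xi-\theta a\in A\mid\xi\in A)\ge1-3\theta H .$$

*Proof.* Jensen's inequality gives
$$e^{\|a\|^2}\le\mathbb E[e^{\langle a,\xi\rangle}\mid\xi\in A]\le e^{H+\|a\|^2/2},$$
and hence the familiar bound $\|a\|^2\le2H$. Since $a\in A$, we have $A+\theta a\subset A$. A translation and Jensen's inequality give
$$\frac{P(\xi\in A+\theta a)}{P(\xi\in A)}=\mathbb E\big[e^{-\theta\langle a,\xi\rangle-\theta^2\|a\|^2/2}\mid\xi\in A\big]\ge e^{-\frac32\theta\|a\|^2}\ge1-3\theta H .\qquad\square$$

So the location of the maximiser usually determines all gaps up to a factor polynomial in $L$. When it does not, we split the cone and try again. This leads to the following result.

**Theorem 1 (Entropy of the Gap Function).** Let $1\le t\le3L$ and let $f'$ be an independent copy of $f$. With probability at least $1-4e^{-t}$, the path $f$ satisfies
$$P\Big(|f'(x)-f(x)|\le CL^6\big(\Delta(x)+\varepsilon\big)\text{ for all }x\in G\ \Big|\ f\Big)\ge e^{-CtL}.\tag{2}$$

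#### 5.2.3 Bounding the number of evaluations

For $y_1,\dots,y_N\in G$, let $s_i$ be the distance from $k_{y_i}$ to the span of $k_{y_1},\dots,k_{y_{i-1}}$. Call the sequence *informative* if
$$s_i\ge\frac{\Delta(y_i)+\varepsilon}{16\sqrt L}\qquad\text{for all }i .$$

**Lemma 3.** If $f$ satisfies (2), every informative sequence has length at most $C(d^\star\log L+tL)$.

**Theorem 2 (Near-Optimality of GP-UCB).** Under Assumptions 1 and 2, Algorithm 1 has the following properties, with universal constants.

1. Its expected regret is at most $3\varepsilon$.
2. For $1\le t\le3L$, with probability at least $1-5e^{-t}$,
$$T\le C(d^\star\log L+tL).$$
3. Its expected cost satisfies
$$\mathbb ET\le C\big(\mathbb Ed^\star\log L+L\big)\le C'\big(N^{\rm opt}(e^{-C_0L})\log L+L\big).$$
4. Suppose a policy with a fixed budget of $n$ measurements has expected regret at most $e^{-C_0L}$. Then Algorithm 1, cut off after $C(n\log L+L^2)$ evaluations, has expected regret at most $9\varepsilon$.

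*Proof.* By a union bound, outside an event of probability at most $(|G|+1)|G|e^{-8L}\le e^{-5L}$,
$$|f(x)-\mu_n(x)|\le\beta^{1/2}\sigma_n(x)\qquad\text{for all }x\in G,\ n<T .$$
When this holds, comparing the selected point with the maximiser on $G$ gives
$$\Delta(x_{n+1})\le8\sqrt L\,\sigma_n(x_{n+1}).\tag{3}$$
In particular $\Delta(x_T)\le\varepsilon$.

Every gap is at most $2\max_G|f|$, and $\mathbb E\max_Gf^2\le e^L$. By Cauchy–Schwarz, the exceptional event adds at most $2e^{-2L}$ to the expected regret. Passing from $G$ to $\mathcal X$ adds at most $\varepsilon+e^{-4L}$. This proves part 1.

At every step but the last, we also have $\varepsilon<8\sqrt L\,\sigma_n(x_{n+1})$. Together with (3), this shows that $x_1,\dots,x_{T-1}$ is informative. Theorem 1 and Lemma 3 give part 2.

For part 3, integrate part 2 over $t\le3L$ and use $T\le e^L+1$ on the remaining event. Then apply Lemma 1.

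For part 4, combine Lemma 1 with part 2 at $t=3L$. The cut-off takes effect with probability at most $8e^{-3L}$. By Cauchy–Schwarz, it adds at most $2\sqrt8\,e^{-L}\le6\varepsilon$ to the expected regret. $\square$

**Corollary 1.** Let $\mathcal X=[0,1]^D$ and suppose that $\mathbb E(f(x)-f(y))^2\le K|x-y|^{2\alpha}$ for some $K,\alpha>0$. There is $C=C(D,\alpha)$ such that, for all small $\varepsilon$, Algorithm 1 on a regular grid has expected regret at most $3\varepsilon$ and
$$N^{\rm opt}(3\varepsilon)\le\mathbb ET\le C\Big(N^{\rm opt}(\varepsilon^C)\log\log\frac1\varepsilon+\log\frac1\varepsilon\Big).$$

**Remark 1.** Suppose that expected regret $\exp(-cN^\gamma)$ is achievable with $N$ measurements, where $\gamma\le1$. Then GP-UCB achieves $\exp(-c'(N/\log N)^\gamma)$ with $N$ function values on average. In particular, derivatives and other linear measurements cannot improve such an exponent. For $\gamma\le1/2$, part 4 of Theorem 2 gives the same conclusion with a fixed budget.

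**Remark 2.** Replacing $\varepsilon$ by $\varepsilon^C$ changes a polylogarithmic bound only by a constant factor. For priors whose optimal rate is polynomial, it changes the power, and the comparison is much weaker. The additive term also prevents conclusions about rates faster than $e^{-cN}$. We have not optimised the constants, and we count evaluations rather than computation.

## 6 Examples

For kernels on $[0,1]^D$ we use the grid of Corollary 1, and constants may depend on the kernel and on $D$.

### 6.1 Matérn Kernels

The Matérn kernel on $\mathbb R^D$ with smoothness $\nu$ has a spectral density comparable to $(1+|\omega|^2)^{-\nu-D/2}$. Its RKHS is the Sobolev space $H^{\nu+D/2}$, with an equivalent norm. The *product Matérn kernel*, common in computer experiments, is $\prod_{j\le D}k_1(x_j,y_j)$, where $k_1$ is the one-dimensional Matérn kernel with unit variance.

**Theorem 3 (A Dimension-Free Exponent).** For the product Matérn kernel with any $\nu>0$ and any fixed $D$,
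$$\mathbb ET\le\big(\log(1/\varepsilon)\big)^{1+\frac1{2\nu}+o(1)} .$$
If $\nu<2$, this is optimal:
$$N^{\rm opt}(\varepsilon)=\big(\log(1/\varepsilon)\big)^{1+\frac1{2\nu}+o(1)} .$$

For $\nu<2$, the best regret at average cost $N$ is therefore $\exp(-N^{2\nu/(2\nu+1)+o(1)})$. The exponent is $1/2$ for $\nu=1/2$ and $3/4$ for $\nu=3/2$, in every dimension.

The next result covers the range $\nu>4+D/2$ studied by Tran-The et al. (2021).

**Corollary 2.** Consider the isotropic Matérn kernel with $\nu>\max(2,D/2)$, and fix $\eta\in(0,1)$. For all small $\varepsilon$, with probability at least $1-\eta$,
$$r_T\le3\varepsilon\qquad\text{and}\qquad T\le C\log(2/\eta)\log(1/\varepsilon).$$

This is the rate $e^{-cN}$. It improves on $N^{-c\sqrt N}$ and on the bound of de Freitas et al. (2012). The additive term dominates here, and we do not claim that this rate is optimal.

### 6.2 Limits of the Comparison

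The factor $\log L$ in Theorem 2 cannot be reduced by more than $\log\log L$.

**Proposition 1.** For every large $L$ there is a prior on a finite set, satisfying Assumptions 1 and 2 with $\varepsilon=e^{-L}$, such that
$$N^{\rm opt}(e^{-C_0L})\le CL^2\qquad\text{and}\qquad\mathbb ET\ge cL^2\frac{\log L}{\log\log L}.$$

EI selects a maximiser of the posterior expectation of $(f(x)-\max_{i\le n}f(x_i))_+$. Although it is the one-step version of the optimal policy, Theorem 2 fails for it.

**Proposition 2.** For every large integer $L$ there is a prior on at most $e^L$ points, satisfying Assumption 1, with $N^{\rm opt}(e^{-C_0L})\le L+3$ and the following property. EI, started at a point of largest variance, has expected regret at least $c$ after $\lfloor\exp(L^{1/3}/100)\rfloor$ evaluations.

For this prior, GP-UCB reaches expected regret $3e^{-L}$ with $\mathcal O(L\log L)$ evaluations on average.

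## 7 Conclusion

For centred Gaussian priors, finding the maximum costs little more than certifying it. As a result, GP-UCB matches the exponent of the Bayes-optimal policy whenever the optimal rate is stretched-exponential or exponential, and that exponent can be computed by linear approximation. It remains open to treat arbitrary prior means, to compare the two policies at equal accuracy, and to obtain a sharp fixed-budget comparison for rates faster than $e^{-\sqrt N}$.

## References

- Bachoc, F., Cesari, T., Gerchinovitz, S. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., Wojtaszczyk, P. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 2011.
- Bogachev, V. *Gaussian Measures*. AMS, 1998.
- Bull, A. Convergence rates of efficient global optimization algorithms. *JMLR* 12, 2011.
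- Calvin, J. A lower bound on complexity of optimization on the Wiener space. *Theoret. Comput. Sci.* 383, 2007.
- Calvin, J., Hefter, M., Herzwurm, A. Adaptive approximation of the minimum of Brownian motion. *J. Complexity* 39, 2017.
- de Freitas, N., Smola, A., Zoghi, M. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
- DeVore, R., Petrova, G., Wojtaszczyk, P. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
- Drusvyatskiy, D., Lewis, A. Generic nondegeneracy in convex optimization. *Proc. AMS* 139, 2011.
- Grill, J.-B., Valko, M., Munos, R. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
- Grünewälder, S., Audibert, J.-Y., Opper, M., Shawe-Taylor, J. Regret bounds for Gaussian process bandit problems. *AISTATS*, 2010.
- Hansen, P., Jaumard, B., Lu, S.-H. On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.* 16, 1991.
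- Iwazaki, S. Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025.
- Jones, D., Schonlau, M., Welch, W. Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13, 1998.
- Kawaguchi, K., Kaelbling, L., Lozano-Pérez, T. Bayesian optimization with exponential convergence. *NeurIPS*, 2015.
- Liu, Y. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2026.
- Mockus, J. On Bayesian methods for seeking the extremum. *Optimization Techniques IFIP Technical Conference*, 1975.
- Munos, R. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
- Smolyak, S. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148, 1963.
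- Srinivas, N., Krause, A., Kakade, S., Seeger, M. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- Tran-The, H., Gupta, S., Rana, S., Venkatesh, S. Bayesian optimistic optimisation with exponentially decaying regret. *ICML*, 2021.
- Traub, J., Wasilkowski, G., Woźniakowski, H. *Information-Based Complexity*. Academic Press, 1988.
- Vazquez, E., Bect, J. Sequential search based on kriging: convergence analysis of some algorithms. arXiv:1111.3866, 2011.
- Wang, J., Wang, H., Chiang, N.-Y., Petra, C. On the convergence rate of noisy Bayesian optimization with expected improvement. arXiv:2501.09262, 2025.
- Wang, Z., Shakibi, B., Jin, L., de Freitas, N. Bayesian multi-scale optimistic optimization. *AISTATS*, 2014.

# Supplementary Material

## 1 Proof of Lemma 1

After the policy stops, measure $M=f(\hat x)$ as well. Let $\mu$ and $\sigma$ be the resulting posterior mean and standard deviation. Then $\sigma(x)=\operatorname{dist}(k_x,V)$ with $\dim V\le n+1$. Let $R$ be the posterior expectation of $f^*-M$.

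Each of the following statements fails with probability at most $e^{-3L}$:

- $R\le e^{-(C_0-3)L}$, by Markov's inequality;
- $f(x)\le\mu(x)+3\sqrt L\,\sigma(x)$ for all $x\in G$, by a union bound;
- $f^*\le\max_Gf+2\varepsilon$, by (1).

Assume that all three hold. We check Definition 1 for $V$ at a point $x\in G$. There is nothing to check unless $\sigma(x)>\varepsilon/(50\sqrt L)$.

Since $f^*-M\ge(f(x)-M)_+$, we have
$$R\ge\sigma(x)\,\bar\Phi\Big(\frac{M-\mu(x)}{\sigma(x)}+1\Big).$$
If $M-\mu(x)\le103\sqrt L\,\sigma(x)$, this gives
$$R\ge\frac{e^{-L}}{50\sqrt L}\,\bar\Phi(103\sqrt L+1),$$
which contradicts the first statement when $C_0$ is a large enough constant. Hence $M-\mu(x)>103\sqrt L\,\sigma(x)$. The other two statements now give
$$100\sqrt L\,\sigma(x)\le M-f(x)\le\Delta(x)+2\varepsilon .$$
So $V$ satisfies Definition 1, and $d^\star\le n+1$.

Finally, $d^\star\le e^L$ gives $\mathbb Ed^\star\le\mathbb En+1+3e^{-2L}$. $\square$

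## 2 Proof of Theorem 1

On $G$, write $f(x)=\langle v_x,\xi\rangle$, where $\xi$ is a finite-dimensional standard Gaussian vector. Merge points with equal $v_x$, and let $m\le e^L$ be the number of points left. If $m=1$, only the value of $f$ needs to be coded in Step 3, so assume $m\ge2$.

Up to null sets, the cones
$$A_x=\{\xi:\ f(x)\ge f(y)\text{ for all }y\in G\}$$
partition the space. Put $H=9L^2$ and $\Lambda=15eH(L+2)$, so that $\Lambda\le CL^3$.

**Step 1: most points of a cone are balanced.** Let $A\subset A_x$ be a closed convex cone of probability at least $e^{-H}$, with barycentre $a$. For $y\ne x$, put
$$\bar\Delta(y)=\langle v_x-v_y,a\rangle>0,\qquad\rho_y(\xi)=\frac{\langle v_x-v_y,\xi\rangle}{\bar\Delta(y)}.$$
Each $\rho_y$ is linear and nonnegative on $A$, and has conditional mean $\rho_y(a)=1$. Call $\xi\in A$ *balanced in $A$* if $\max_y\rho_y(\xi)\le\Lambda\min_y\rho_y(\xi)$.

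If $\xi-\theta a\in A$, then $\min_y\rho_y\ge\theta$. Lemma 2 therefore gives
$$P\Big(\min_y\rho_y<\frac1{15H}\ \Big|\ A\Big)\le\frac15 .$$

The function $s\mapsto P(\rho_y\ge s\mid A)$ is log-concave by Prékopa's theorem. It equals $1$ at $s=0$, and is at most $1/e$ at $s=e$ by Markov's inequality. So it is at most $e^{-s/e}$ for $s\ge e$. A union bound gives
$$P\big(\max_y\rho_y>e(L+2)\mid A\big)\le e^{-2}.$$
Hence the conditional probability of being unbalanced is at most $1/5+e^{-2}<1/e$.

**Step 2: splitting the unbalanced part.** Keep one copy of each distinct functional $\rho_y$. Up to null sets, the unbalanced part of $A$ is the disjoint union of the sets
$$A\cap\{\rho_y\le\rho_z\le\rho_{y'}\text{ for all }z\}\cap\{\rho_{y'}\ge\Lambda\rho_y\}.$$
There are at most $m^2$ of them, and each is a closed convex cone.

Start from the cones $A_x$ and perform $\lceil t\rceil\le4L$ rounds. In each round, discard the cones of probability below $e^{-H}$. Apply Step 1 to each remaining cone, with its own barycentre, and pass the pieces of its unbalanced part to the next round.

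At most $m^{2\lceil t\rceil}\le e^{8L^2}$ cones are examined. The discarded ones have total probability at most $e^{-L^2}\le e^{-t}$. The mass still unbalanced after the last round is at most $e^{-t}$. So, with probability at least $1-2e^{-t}$, the procedure ends in a cone in which $\xi$ is balanced.

**Step 3: coding.** Suppose that $\xi$ is balanced in its final cone $A\subset A_x$, and that $\max_G|f|\le3\sqrt L$. The latter fails with probability at most $e^{-7L/2}\le e^{-t}$. Let $z=z(A)$ be a fixed maximiser of $\bar\Delta$. Assign to $f$ the code
$$\big(A,\ \lfloor f(x)/\varepsilon\rfloor,\ \lfloor\Delta(z)/\varepsilon\rfloor\big).$$
There are at most $e^{CtL}$ codes. Those of probability below $e^{-CtL-t}$ have total probability at most $e^{-t}$. Thus, with probability at least $1-4e^{-t}$, the path $f$ has a code, and $f'$ shares it with conditional probability at least $e^{-CtL-t}$.

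Suppose that the two codes agree, and mark the quantities belonging to $f'$ with a prime.

- If the last entry is positive, then $\rho'_z\le2\rho_z$. Balance gives $\rho'_y\le\Lambda\rho'_z\le2\Lambda^2\rho_y$, so $\Delta'(y)\le2\Lambda^2\Delta(y)$.
- If the last entry is zero, then $\Delta'(y)\le\Lambda\rho'_z\bar\Delta(y)\le\Lambda\Delta'(z)\le\Lambda\varepsilon$.

In both cases,
$$|f'(y)-f(y)|\le\varepsilon+\max\big(\Delta(y),\Delta'(y)\big)\le2\Lambda^2\big(\Delta(y)+\varepsilon\big).$$
This proves (2). $\square$

## 3 Proof of Lemma 3

Fix $f$ and an informative sequence $y_1,\dots,y_N$. Put $d=d^\star$. We may assume $N>d$.

Let $\Sigma$ be the Gram matrix of the vectors $k_{y_i}/s_i$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. By the definition of $s_i$, we have $\det\Sigma=1$.

**The small eigenvalues.** Let $V$ be as in Definition 1. Projecting on $V$ and on $V^\perp$ writes $\Sigma$ as a sum of two positive semidefinite matrices. The first has rank at most $d$, and the second has trace at most $(16/50)^2N\le N/9$. By Weyl's inequality, $\sum_{j>d}\lambda_j\le N/9$.

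Since $\log\lambda\le9\lambda-1-\log9\le9\lambda-3$, we obtain
$$\sum_{j>d}\log\lambda_j\le3d-2N.\tag{4}$$

**The large eigenvalues.** Given $f$, the vector $Z=(f'(y_i)/s_i)_{i\le N}$ has law $\mathcal N(0,\Sigma)$. Put $z=(f(y_i)/s_i)_{i\le N}$. By (2), with probability at least $e^{-CtL}$, every coordinate of $Z-z$ has modulus at most $B=16CL^{13/2}$. Computing a Gaussian integral gives
$$e^{-CtL-N/2}\le\mathbb E\exp\Big(-\frac{\|Z-z\|^2}{2B^2}\Big)\le\prod_j\Big(1+\frac{\lambda_j}{B^2}\Big)^{-1/2}.$$
Therefore
$$\sum_{j\le d}\log\lambda_j\le2d\log B+N+2CtL.\tag{5}$$

The left sides of (4) and (5) add up to zero. Hence $N\le d(3+2\log B)+2CtL$. $\square$

## 4 Proofs of Corollaries 1 and 2

**Corollary 1.** Take a regular grid $G$ with mesh $1/\lceil\varepsilon^{-2/\alpha}\rceil$, and put $L=\log(|G|/\varepsilon)$. Then $L\le C(D,\alpha)\log(1/\varepsilon)$.

Let $W$ be the largest oscillation of $f$ on a grid cell. Dudley's bound gives $\mathbb EW=\mathcal O(\varepsilon^2\sqrt L)$, and each increment within a cell has standard deviation $\mathcal O(\varepsilon^2)$. By Borell's inequality, $P(W>\varepsilon)$ and $\mathbb E(W-\varepsilon)_+$ are both at most $e^{-c/\varepsilon^2}$ for small $\varepsilon$. So Assumption 2 holds, and Theorem 2 applies. $\square$

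**Corollary 2.** We first show that, almost surely, there are $x^*$ and $a\in(0,1]$ with
$$f^*-f(x)\ge a|x-x^*|^2\qquad\text{for all }x\in\mathcal X.\tag{6}$$
We use a known genericity argument (compare Drusvyatskiy and Lewis, 2011).

The function $F(u)=\max_x(f(x)+\langle u,x\rangle)$ is convex and Lipschitz. By Alexandrov's theorem, it is twice differentiable at almost every $u$. At such a $u$, the maximiser is $x^*=\nabla F(u)$, and for some $B>0$,
$$F(u+v)\le F(u)+\langle v,x^*\rangle+B|v|^2\qquad\text{for all }v .$$
Taking $v=(x-x^*)/(2B)$ proves (6) for $f+\langle u,\cdot\rangle$. By Fubini's theorem, this holds almost surely for some fixed $u$. Linear functions on the cube belong to the RKHS, so the Cameron–Martin theorem gives (6) for $f$.

Fix $s$ with $\max(2,D/2)<s<\nu$. Let $V_y$ be spanned by the derivatives of $y\mapsto k_y$ of order at most $\lfloor s\rfloor$. The spectral measure has a finite moment of order $2s$, so Taylor's formula gives
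$$\operatorname{dist}(k_x,V_y)\le C|x-y|^s .$$

Put $\Lambda=C'\sqrt L/a$, with $C'$ large. Outside the event in (1), inequality (6) shows that it suffices to give each $x$ a centre $y$ with $|x-y|^s\le|x-x^*|^2/\Lambda$.

The centre $x^*$ serves all $x$ with $|x-x^*|^{s-2}\le1/\Lambda$. Each remaining dyadic shell, of radius $r$, needs at most $C\Lambda^{D/s}r^{D(1-2/s)}$ centres. Summing over the shells gives
$$d^\star\le C(\sqrt L/a)^{D/s}.$$
Since $D<2s$, we have $d^\star\log L/L\to0$ in probability. Part 2 of Theorem 2, with $t=\log(10/\eta)$, bounds $T$. The regret bound follows from (1) and (3). $\square$

## 5 Proof of Theorem 3

Use the grid above with $\alpha=\min(\nu,1)/2$. Put $h_{\max}=\lceil\nu^{-1}\log_2(1/\varepsilon)\rceil$, which is of order $L$. We regard $f$ as defined on $\mathbb R^D$, so that $\mathcal H$ is the $D$-fold tensor power of $\mathcal H_1=H^{\nu+1/2}(\mathbb R)$. Let $S$ be the spectral density of $k_1$.

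**Step 1: few slabs are near-optimal.** Fix a coordinate $j$. For a dyadic interval $I\subset[0,1]$, put
$$X_I=\max\{f(x):x\in\mathcal X,\ x_j\in I\}.$$
Let $K_h$ be the number of intervals of length $2^{-h}$ with $X_I\ge f^*-2^{-h\nu}$. We claim that, with $\Gamma=\exp(C\sqrt{\log L})$,
$$P\Big(\max_{h\le h_{\max}}K_h>t\Gamma\Big)\le CLe^{-t}\qquad(1\le t\le2L).\tag{7}$$

Fix $h$, and fix one of the three classes of intervals defined by position modulo $3$. Let $\phi_I$ be a rescaling of a fixed smooth function with values in $[0,1]$, equal to $1$ on $I$ and supported inside the concentric triple of $I$. Put
$$\varphi_I(x)=2^{-h\nu}\phi_I(x_j)\prod_{i\ne j}\phi_{[0,1]}(x_i).$$
The supports are disjoint within the class. Scaling of Sobolev norms of integer order, followed by interpolation, gives $\|\sum a_I\varphi_I\|_{\mathcal H}^2\le C\sum a_I^2$.

Thus $k-c^2\sum\varphi_I\otimes\varphi_I$ is a covariance for a small constant $c$. We may write
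$$f=g+c\sum_I\xi_I\varphi_I,$$
where the $\xi_I$ are standard normal and independent of each other and of $g$. Then $X_I=X_I(g)+c2^{-h\nu}\xi_I$.

Except with probability $e^{-3L}$, we have $\sup|f-g|\le u:=C\sqrt L\,2^{-h\nu}$. Call $I$ a *candidate* if $X_I(g)\ge\max_{\mathcal X}g-3u$. This depends only on $g$. When $\sup|f-g|\le u$:

- every interval of the class that is counted in $K_h$ is a candidate;
- every candidate satisfies $X_I\ge f^*-5u$.

Take $J=\lceil C\log L\rceil$ with $2^{-(h-J)\nu}\ge5u$. Either $h<J$, or every candidate lies in an interval counted in $K_{h-J}$. So, if all earlier counts are at most $L^2$, the number $n$ of candidates is at most $L^C$.

Now condition on a $g$ with $n\le L^C$. After rescaling, the candidates have independent values $m_i+\xi_i$, and we count those within $1/c$ of the largest.

If $n\le t$, the count is at most $t$. Otherwise, choose $y$ with $\sum_i\bar\Phi(y-m_i)=t$. The largest value is below $y$ with probability at most $e^{-t}$. The Gaussian hazard rate at $z$ is at most $1+z_+$, so for all $z$,
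$$\bar\Phi(z-1/c)\le e^{C\sqrt{\log L}}\,\bar\Phi(z)+1/n .$$
The number of values above $y-1/c$ therefore has mean at most $2te^{C\sqrt{\log L}}$. By Chernoff's bound, it exceeds $t\Gamma/3$ with probability at most $e^{-t}$.

For large $L$ we have $t\Gamma\le L^2$. Summing over the three classes, and over the first depth at which the bound fails, proves (7).

**Step 2: a small certificate.** For an interval $I$ of length $\ell\le1$, there is a subspace $V_I\subset\mathcal H_1$ of bounded dimension that is within $C\ell^\nu$ of $k_1(x,\cdot)$ for all $x\in I$. To see this, represent $k_1(x,\cdot)$ by $e^{i\omega x}$ in $L^2(S)$. Use its Taylor polynomial in $x$ of degree $\lfloor\nu\rfloor$ on $|\omega|\le1/\ell$, and zero elsewhere. The squared error is at most
$$C\int\min(1,\ell|\omega|)^{2\lfloor\nu\rfloor+2}\,|\omega|^{-2\nu-1}\,d\omega\le C\ell^{2\nu}.$$

We apply the construction of Smolyak (1963) on a dyadic cube $Q$ of side $\ell$. For one side of $Q$, let $W_i$ be the sum of the spaces $V_I$ over its dyadic subintervals of length at least $\ell2^{-i}$. Put $U_0=W_0$ and $U_i=W_i\ominus W_{i-1}$. Then $\dim U_i\le C2^i$. The component of $k_1(x,\cdot)$ in $U_i$ has norm at most $1$ for $i=0$, and at most $C\ell^\nu2^{-i\nu}$ for $i\ge1$.

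Using the respective side in each factor, define
$$V_Q=\bigoplus_{i_1+\dots+i_D\le p}U_{i_1}\otimes\dots\otimes U_{i_D}.$$
This space has dimension at most $C2^pp^{D-1}$. For $x\in Q$,
$$\operatorname{dist}(k_x,V_Q)^2\le C\ell^{2\nu}2^{-2p\nu}p^{D-1}.$$
So the accuracy $\ell^\nu/(100\cdot2^\nu\sqrt L)$ requires dimension at most $L^{1/(2\nu)}\log^CL$.

Call a dyadic cube of depth $h\le h_{\max}$ *near-optimal* if $\max_Qf\ge f^*-2^{-h\nu}$. Let $V$ be the sum of the spaces $V_Q$ over these cubes.

For $x\in G$, take a deepest near-optimal cube containing $x$, and let $h$ be its depth. Either $h=h_{\max}$, or $f^*-f(x)>2^{-(h+1)\nu}$. Outside the event in (1), both cases give
$$2^{-h\nu}\le2^{\nu+1}(\Delta(x)+\varepsilon).$$
Hence $V$ satisfies Definition 1.

Apply (7) to every coordinate. Except with probability $CLe^{-t}$, each depth has at most $(t\Gamma)^D$ near-optimal cubes, and so
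$$d^\star\le(t\Gamma)^DL^{1+1/(2\nu)}\log^CL .$$
Integrate over $t\le2L$, and use $d^\star\le e^L$ on the remaining event. This gives $\mathbb Ed^\star\le L^{1+1/(2\nu)+o(1)}$. Theorem 2 yields both upper bounds.

**Step 3: the lower bound for $\nu<2$.** Let $e_1$ be the first coordinate vector, and put
$$Y_h(x)=2^{h\nu}\sup_{|v|\le2^{-h}}|2f(x)-f(x+ve_1)-f(x-ve_1)|,\qquad Y=\sum_{h\le h_{\max}}Y_h .$$
For fixed $x$, the variable $Y(x)$ is a seminorm of a one-dimensional Matérn process.

After rescaling $v$ to $[-1,1]$, the Gaussian process defining $Y_h(x)$ vanishes at $0$. Its increments at distance $u$ have variance at most
$$C\int\min(1,|\omega|u,\omega^2u)^2\,|\omega|^{-2\nu-1}\,d\omega\le Cu^{\min(\nu,1)} .$$
Dudley's bound gives $\mathbb EY(x)\le CL$.

Since $0<\nu<2$,
$$\sum_{h\le h_{\max}}2^{h\nu}\min(1,2^{-h}|\omega|)^2\le C\min(1+|\omega|,2^{h_{\max}})^\nu .$$
The square of the right side has integral at most $CL$ against $S$. By Cauchy–Schwarz, the seminorm is at most $C\sqrt L$ on the unit ball of $\mathcal H_1$. Borell's inequality then gives $P(Y(x)>C'L)\le e^{-2L}$ for a large $C'$.

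Take a union bound over $G$. Then use the oscillation bound from the proof of Corollary 1, on $[-1,2]^D$. With probability tending to one, $Y\le CL$ on all of $\mathcal X$.

By the Cameron–Martin theorem, with some probability $p_0>0$ there is a maximiser $x^*$ whose first coordinate lies in $[1/4,3/4]$. Suppose that this occurs and that $Y(x^*)\le CL$. Then $Y_h(x^*)\le C$ for at least $h_{\max}/3$ depths $h\ge2$. Both values $f(x^*\pm ve_1)$ are at most $f^*$, so at these depths
$$f^*-f(x^*+ve_1)\le C2^{-h\nu}\qquad(0\le v\le2^{-h}).$$

Put $M=\lfloor c_1L^{1/(2\nu)}\rfloor$. At each such depth, take the points with $v=2^{-h-1}(1+i/(M+1))$ for $1\le i\le M$, and round them to $G$. A resulting point $y$ of depth $h$ has two properties:

- $\Delta(y)+\varepsilon\le C2^{-h\nu}$;
- its first coordinate is at least $c2^{-h}/M$ away from that of every other point.

A bump as in Step 1 vanishes at all the other points, has bounded norm, and has height $c(2^{-h}/M)^\nu$ at $y$. So $k_y$ is at distance at least $c(2^{-h}/M)^\nu$ from the span of the other kernel sections.

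For small $c_1$, the points therefore form an informative sequence of length at least $cL^{1+1/(2\nu)}$. Apply Theorem 1 and Lemma 3 with $t=\log(16/p_0)$. This gives
$$\mathbb Ed^\star\ge cL^{1+1/(2\nu)}/\log L .$$
By Lemma 1, the same order bounds $N^{\rm opt}(e^{-C_0L})$ from below. Monotonicity of $N^{\rm opt}$ completes the proof. $\square$

## 6 Proof of Proposition 1

Put
$$b=4\sqrt L,\quad n=\lceil L^2\rceil,\quad A=\log L,\quad J=\Big\lfloor\frac{\log b}{2\log A}\Big\rfloor,\quad\rho=b^{-4}.$$
For $0\le i\le J$, let $c_i=bA^{-i}$, so that $c_i\ge\sqrt b$.

Let $w,\theta_j,\xi_{ji}$ be independent standard normal variables, for $j\le n$ and $0\le i\le J$. The domain consists of points $o$, $p_j$ and $(j,i)$, with
$$f(o)=w,\qquad f(p_j)=\rho\theta_j,\qquad f(j,i)=w+\rho c_i\big(\theta_j+A^{-i-1}\xi_{ji}-c_iw\big).$$
All points other than $o$ have variance below $1$, so GP-UCB evaluates $o$ first.

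**GP-UCB.** Consider the event that $w\in[1/4,1/2]$ and that the following all have modulus at most $\log L$:

- the variables $\theta_j$ and $\xi_{ji}$;
- the conditional means of $\theta_j$ given $w,f(j,0),\dots,f(j,i)$.

Its probability is bounded away from zero.

On this event, suppose that in group $j$ exactly the points $(j,0),\dots,(j,i-1)$ have been evaluated, with $i\le J$. The posterior standard deviation of $\theta_j$ is then $(1+o(1))A^{-i}$. For $l\ge i$, the upper confidence bound of $(j,l)$ is
$$w+\rho c_l\big((1+o(1))c_i-wc_l\big).$$
It is at least $w+\rho c_i^2/3$ for $l=i$, and at most $w+2\rho c_i^2/A$ for $l>i$. Evaluated points and the points $p_j$ have bounds at most $w$.

By induction, GP-UCB always selects the next point of some unfinished group. That point has standard deviation at least $L^{-C}$, so the algorithm does not stop. Hence $T\ge n(J+1)$ on this event.

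**The competitor.** Evaluate $o$ and all $p_j$. If $|w|<1/J$, or if some $|\theta_j|>\log L$, evaluate everything. Otherwise, return the best evaluated point. The expected cost is $\mathcal O(n)$.

In the second case, $f(j,i)$ has posterior standard deviation $\rho c_i^2/(bA)$.

- If $w\ge1/J$, its posterior mean is below $f(o)$ by at least $\rho c_i^2/(2J)$.
- If $w\le-1/J$, its posterior mean is below $f(p_1)$ by at least $1/(4J)$.

Either way, the margin is at least $Z=bA/(2J)$ standard deviations, and $Z/\sqrt L\to\infty$. The expected regret is therefore at most $n(J+1)e^{-Z^2/2}\le e^{-C_0L}$. $\square$

## 7 Proof of Proposition 2

Put $q=L^{1/3}$ and $\delta=e^{-q/10}$. Let $\theta\in\mathbb R^L$, $w$ and the $\xi_j$ be independent and standard Gaussian. The domain consists of the vertices $v\in\{\pm1\}^L$ and of *decoys* $j\le\lceil e^q\rceil$, with
$$f(v)=\langle v,\theta\rangle/L,\qquad f(j)=w/q+\delta\xi_j .$$

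**The competitor.** Evaluate $L$ linearly independent vertices, which determines $\theta$. Then evaluate the best vertex and the first decoy.

If $\|\theta\|_1/L\ge1/2$ and $f(1)\le1/4$, return the best vertex. Otherwise, evaluate all decoys and return the maximiser. The second case has probability at most $e^{-cq^2}$, so the expected cost is at most $L+3$. The expected regret is at most
$$\sum_j\mathbb E\big(\delta(\xi_j-\xi_1)-\tfrac14\big)_+\le\lceil e^q\rceil e^{-1/(64\delta^2)}\le e^{-C_0L}.$$

**EI.** The first point is a decoy. By symmetry, we may assume that decoys are evaluated in order. With probability bounded away from zero,
$$w\in[1,2],\qquad\|\theta\|_1/L\ge\tfrac12,\qquad|\xi_j|\le\sqrt q/5\quad\text{for all }j\le e^{q/100}.$$

On this event, suppose that only decoys have been evaluated, at most $e^{q/100}$ of them. The best value is at least $0.9/q$. Each vertex still has law $\mathcal N(0,1/L)$, so its expected improvement is at most $e^{-0.4q}$.

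A new decoy has posterior standard deviation at least $\delta$. Its posterior mean is within $\delta$ of the average observation, and hence within $\delta(0.4\sqrt q+1)$ of the best value. Its expected improvement is at least
$$\delta\,\bar\Phi(0.4\sqrt q+2)=e^{-(0.18+o(1))q}.$$
So EI selects another decoy.

After $\lfloor e^{q/100}\rfloor$ evaluations, the regret on this event is still at least $1/2-3/q$. $\square$
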